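\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\state}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Absence of a screened finite-body level interaction\\ in critical power-law and ultrametric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jalabert, Pichard and Beenakker described the levels of a disordered metal as a classical gas with a screened logarithmic pair interaction, and asked whether a scale-invariant interaction characterizes the mobility edge. We answer this question for two long-range models of the Anderson transition, the critical power-law banded and ultrametric ensembles with real ($\beta=1$) or complex ($\beta=2$) Gaussian entries, at every coupling. If a nonempty limit point of the local level statistics is a Gibbs gas with interactions of any finite order, subject to continuity, growth and decay conditions, then the interaction is exactly the Wigner--Dyson logarithm. For the ultrametric ensemble, at energies of positive density of states, the logarithm is excluded as well. There the probability of at least $k$ levels in a window of $w$ level spacings is $\exp[-\Theta(k^3/w^2)]$ for $w\ll k\ll w^2$. For fixed $w$ it is $\exp[-(\beta/4+o(1))k^2\ln k]$, with half the Wigner--Dyson exponent. Both upper bounds also hold for power-law matrices of size $2^n$.
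\end{abstract}
\maketitle

The eigenvalues of the classical random matrix ensembles are distributed like particles on a line in thermal equilibrium,
\be
P(\{E_i\})\propto\exp\Big[-\beta\sum_{i<j}f(E_i-E_j)-\beta\sum_iV(E_i)\Big],
\label{eq:gibbs}
\ee
with $f(\varepsilon)=-\ln|\varepsilon|$ \cite{Dyson}. This description survives in the local limit: the ${\rm Sine}_\beta$ process is a Gibbs measure for the logarithm \cite{DHLM}. The independent levels of an insulator correspond to $f=0$.

Jalabert, Pichard and Beenakker (JPB) \cite{JPB} assumed the form (\ref{eq:gibbs}) for a diffusive metal and inferred $f$ from the two-level correlations. They found that the logarithm is screened beyond the Thouless energy. They left open whether the mobility edge, which has a level statistics of its own \cite{SSSLS}, is characterized by a scale-invariant interaction $f_c$. Aronov, Kravtsov and Lerner proposed a power law \cite{AKL}, and related plasma models have been used for pseudo-integrable billiards \cite{BGS} and for the many-body localization transition \cite{SM}. The nonzero level compressibility expected at criticality \cite{CKL} speaks against a slowly decaying $f_c$. It does not exclude a potential of shorter range, or one supplemented by three-body and four-body forces.

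The question can be made precise in the standard long-range models of the transition, the power-law banded matrices \cite{MFDQS} and their ultrametric version \cite{FOR}. For the latter, von Soosten and Warzel \cite{vSW} proved Poisson statistics on the whole localized side and Wigner--Dyson statistics in the mean-field regime, leaving out the critical point. There one has the general estimates of Minami type \cite{Minami,GV}, which bound the probability of $k$ levels in $w$ spacings by $(Cw)^k/k!$. The multi-level bounds of Refs.~\cite{APSSS,Nguyen} are adapted to a mean-field component of norm of order one, far stronger than the one present at criticality.

We show that in these two Gaussian ensembles no interaction of finite order distinguishes the mobility edge from the metal. Within a class of potentials defined below, a nonempty limiting level process can have no interaction other than the bare logarithm (Theorem 1). The reason is that the screening felt by one level saturates when many levels gather near it, and an additive interaction cannot saturate. We then determine the cost of gathering levels. Per unit length it is cubic in the density (Theorem 2), where the mean-field energy of an integrable pair potential would be quadratic. In a fixed window it is half the Wigner--Dyson cost (Theorem 3). The upper bounds on these probabilities hold in both ensembles. The lower bounds are proved for the ultrametric ensemble at energies of positive density of states, where they exclude the logarithm too.

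\medskip
We first define the ensembles. Let $\beta\in\{1,2\}$, and let $W$ denote a real symmetric or complex Hermitian matrix with density proportional to $\exp(-\beta\Tr W^2/4)$. Fix a coupling $\tau>0$ and let $N=2^n$. The critical ultrametric ensemble is given by
\be
U_N=U_{N/2}\oplus U'_{N/2}+\sqrt\tau\,N^{-1}W ,
\label{eq:rec}
\ee
where the three matrices on the right are independent and $U_1$ is a standard real Gaussian. If ${\cal P}_j$ is the partition of the sites into $2^j$ equal intervals, then
\[
NU_N=ND+\sum_{j=0}^{n-1}\sqrt\tau\,2^j\bigoplus_{B\in{\cal P}_j}W_B ,
\]
where $D$ is diagonal with independent standard Gaussian entries. We consider all hamiltonians
\be
H_N=U_N+A_N ,
\label{eq:class}
\ee
where $A_N$ is any random matrix of the same symmetry class that is independent of $U_N$.

The critical power-law banded matrix has independent centered Gaussian entries of variance $(1+r^2/b^2)^{-1}$ at distance $r$ from the diagonal. The variances of $U_N$ are at most $4\tau/(3r^2)$ off the diagonal and $1+2\tau/3$ on it. Hence, after multiplication by $2$, the power-law matrix has the form (\ref{eq:class}) with $\tau=\min(b^2,1)$, for every $b>0$.

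Fix an energy $E$. The {\it levels} are the eigenvalues of $X=N(H_N-E)$. A {\it level gas} $\xi$ is any limit in law of this point process along a subsequence of sizes. We write $n(I)$ for the number of levels in an interval $I$, and $n(w)=n([-w,w])$. Positive constants $c,C$ depend only on $\tau$ unless we say otherwise.

We need one estimate of Graf and Vaghi \cite[Lemma 2]{GV}: if $\Sigma$ is a $k\times k$ matrix with $\im\Sigma>0$, then $\int_{\mathbb R^k}\det\im[{\rm diag}(v)-\Sigma]^{-1}dv\le\pi^k$. Let $Z$ be a deterministic diagonal matrix with $\eta=\im Z>0$, and let $G=(X-Z)^{-1}$. By the Schur complement formula, the restriction of $G$ to $k$ sites has this form, with $v$ the corresponding entries of $ND$. Every principal $k\times k$ minor of $\im G$ therefore has mean at most $(2/N)^k$. This gives
\begin{gather}
\E\exp(\lambda\Tr\eta\im G)\le\exp(4\lambda N^{-1}\Tr\eta),\qquad 0\le\lambda\le1,\label{eq:M1}\\
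\E\sum_{x_1,\dots,x_k\ \rm distinct}\ \prod_{i=1}^k\frac{R}{(x_i-a)^2+R^2}\le2^k,\label{eq:M2}\\
\E\,n(I)(n(I)-1)\cdots(n(I)-k+1)\le(2|I|)^k,\qquad \E\,2^{n(I)}\le e^{2|I|}.\label{eq:M3}
\end{gather}
For (\ref{eq:M1}), the matrix $\eta^{1/2}\im G\,\eta^{1/2}$ lies between $0$ and $1$, so the exponential is at most $\det(1+2\lambda\eta^{1/2}\im G\,\eta^{1/2})$, which we expand in minors. The choice $Z=a+iR$ gives (\ref{eq:M2}), where the sum is over levels, and $R=|I|/2$ gives (\ref{eq:M3}).

In particular level gases exist, have no multiple points, and satisfy (\ref{eq:M2}) and (\ref{eq:M3}). The variable $\zeta=\Tr D$ is Gaussian with variance $N$ and is independent of $X-\zeta$. A level gas is therefore stationary, and so it is almost surely either empty or infinite.

\medskip
The force on one level is encoded in the measure ${\cal C}$ defined by $\int F\,d{\cal C}=\E\sum_{x\in\xi}F(x,\xi\setminus x)$. Write $\delta_h^2F(x)=F(x+h)+F(x-h)-2F(x)$. The next lemma adapts to levels the familiar fact that a Gaussian convolution is log-convex up to a quadratic term (see, e.g., Ref.~\cite{EL}).

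\state{Lemma 1}{For every level gas, ${\cal C}(dx,d\omega)=r(x|\omega)\,dx\,{\cal M}(d\omega)$ for some finite measure ${\cal M}$, with $r>0$ almost everywhere. For every $h>0$ and almost every $(x,\omega)$,
\be
\delta_h^2\ln r(x|\omega)\ \ge\ \beta\sum_{y\in\omega}\delta_h^2\ln|x-y|-\frac{\beta h^2}{2\tau}.
\label{eq:convex}
\ee}

{\it Proof.} At finite $N$ we have $X=Y+\sqrt\tau W$ with $Y$ independent of $W$. The joint density of the levels is proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\,e^{-\beta\sum x_i^2/4\tau}\ \E\int dO\,\exp\Big[\frac\beta{2\tau}\sum_ix_i(O^*YO)_{ii}-\frac\beta{4\tau}\Tr Y^2\Big],
\]
where $dO$ is Haar measure. The last factor is log-convex in $x$, which proves (\ref{eq:convex}) at finite $N$. Put
\[
\Gamma_h(x,\omega)=e^{-\beta h^2/4\tau}\prod_{y\in\omega}\big|1-h^2/(x-y)^2\big|^{\beta/2}.
\]
By the inequality between arithmetic and geometric means, all $F_\pm\ge0$ satisfy
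\be
2\int\sqrt{F_+F_-}\;\Gamma_h\,d{\cal C}\le\int\big[F_+(x-h,\omega)+F_-(x+h,\omega)\big]\,d{\cal C}.
\label{eq:weak}
\ee

Take $F_\pm$ bounded, continuous and of bounded support in $x$, and pass to the limit. The right side converges, by the second-moment bound in (\ref{eq:M3}). The factors of $\Gamma_h$ with $|y|>R$ have a product tending to $1$ in probability as $R\to\infty$, uniformly in $N$, because $\E\sum_{|y|>R}y^{-2}\le4/R$. The other factors are almost surely continuous at the limiting configuration. So $\sum_x\sqrt{F_+F_-}\,\Gamma_h$ converges in law, and Fatou's lemma gives (\ref{eq:weak}) for $\xi$. Approximation in $L^1$ and Fatou's lemma extend it to measurable $F_\pm$.

Let $p,p_+,p_-$ be the densities of ${\cal C}$ and of its two translates in (\ref{eq:weak}) with respect to their sum. Taking $F_\pm=t^{\pm1}1_S$, with $t>0$ rational and $S$ arbitrary, gives $p_+p_-\ge\Gamma_h^2p^2$. By Fubini's theorem, for almost every $h$ we have $\Gamma_h>0$ ${\cal C}$-almost everywhere. For such $h$ the measure ${\cal C}$ is equivalent to its translate by $h$. Integration over $h$ shows that ${\cal C}$ is equivalent to $dx\,{\cal M}(d\omega)$, where ${\cal M}=\int e^{-|x|}{\cal C}(dx,\cdot)$. The inequality $p_+p_-\ge\Gamma_h^2p^2$ is now (\ref{eq:convex}). \done

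In a Gibbs gas, $r(x|\omega)$ is the Boltzmann weight of a level at $x$ in the field of the others. An {\it interaction of order $m$} consists of a pair potential $f$ and many-body potentials $f_3,\dots,f_m$ with the following properties. The function $f$ is even, finite and continuous away from $0$, and $o(|\varepsilon|)$ at infinity. The $f_k$ are continuous and symmetric. For each $h>0$ there is a bounded, decreasing, integrable function $\psi$ on $[0,\infty)$ such that
\[
|\delta_h^2f(\varepsilon)|\le\psi(|\varepsilon|)\quad(|\varepsilon|\ge2h),\qquad
|f_k(x,y_1,\dots,y_{k-1})|\le\prod_i\psi(|x-y_i|).
\]
The logarithm, the power laws $|\varepsilon|^{-\gamma}$ with $\gamma>0$, and crossovers from one to the other are all allowed as pair potentials.

We say that $\xi$ {\it has this interaction} if, for every $h>0$ and almost every $(x,\omega)$,
\be
-\frac1\beta\,\delta_h^2\ln r(x|\omega)=\sum_{y\in\omega}\delta_h^2f(x-y)+\sum_{k=3}^m\ \sum_{\{y_1,\dots,y_{k-1}\}\subset\omega}\delta_h^2f_k(x,y_1,\dots,y_{k-1}).
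\label{eq:DLR}
\ee
The sums converge absolutely, by (\ref{eq:M3}). Equation (\ref{eq:DLR}) follows from the usual equilibrium (Dobrushin--Lanford--Ruelle) equations, canonical or grand canonical. Since it involves only second differences, it ignores the constant and linear terms needed to renormalize a long-range potential.

\state{Theorem 1}{Let $\xi$ be a level gas of (\ref{eq:class}) that is not almost surely empty. If $\xi$ has an interaction of finite order $m$, then $f(\varepsilon)=-\ln|\varepsilon|+{\rm const}$ and $f_3=\dots=f_m=0$.}

{\it Proof.} Let $g(\varepsilon)=f(\varepsilon)+\ln|\varepsilon|$ be the screening part of $f$. By (\ref{eq:convex}) and (\ref{eq:DLR}), almost surely, for all $x\in\xi$ and all rational $h>0$, with $\omega=\xi\setminus x$,
\be
\sum_{y\in\omega}\delta_h^2g(x-y)+\sum_{k=3}^m\ \sum_{\{y_1,\dots,y_{k-1}\}\subset\omega}\delta_h^2f_k(x,y_1,\dots,y_{k-1})\le\frac{h^2}{2\tau}.
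\label{eq:sat}
\ee
The bound does not depend on how many levels are near $x$.

Since $r>0$, an almost sure property of $\xi$ persists when any one level is moved to Lebesgue almost any position. By induction it persists when finitely many levels are moved. Fix an infinite configuration for which the sums converge absolutely and (\ref{eq:sat}) persists in this way.

Suppose $m\ge3$. Choose points $a_1,\dots,a_{m-1}$, positive integers $n_1,\dots,n_{m-1}$, and a rational $h>0$. Choose $x$ so that $x$ and $x\pm h$ avoid the configuration and the $a_i$. Move one level towards $x$ and $tn_i$ levels towards each $a_i$, where $t$ is a large integer. By continuity, (\ref{eq:sat}) holds for the limiting positions.

The terms of order less than $m$, and those involving an unmoved level, add up to $O(t^{m-2})$. This bound is independent of which levels were moved, since the absolute sums over the whole original configuration are finite. The remaining terms add up to $t^{m-1}\delta_h^2\Phi(x)/(m-1)!+O(t^{m-2})$, where
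\[
\Phi(x)=\sum_{i_1,\dots,i_{m-1}}n_{i_1}\cdots n_{i_{m-1}}\,f_m(x,a_{i_1},\dots,a_{i_{m-1}}).
\]
Hence $\delta_h^2\Phi(x)\le0$, and by continuity $\Phi$ is concave. It tends to $0$ at $\pm\infty$, so it vanishes. As a polynomial in the $n_i$ it is then zero, and the coefficient of $n_1\cdots n_{m-1}$ gives $f_m=0$. By descent in $m$, all many-body potentials vanish.

Now move $t$ levels towards a single point. The same argument gives $\delta_h^2g(\varepsilon)\le0$ whenever $\varepsilon\notin\{0,\pm h\}$, and by continuity $h$ need not be rational. Thus $g$ is concave on $(0,\infty)$. Being $o(\varepsilon)$ at infinity, it is nondecreasing there. For $h>2\varepsilon>0$, evenness gives $g(h+\varepsilon)+g(h-\varepsilon)\le2g(\varepsilon)$, while each term on the left is at least $g(\varepsilon)$. So $g(h+\varepsilon)=g(\varepsilon)$, and $g$ is constant. \done

This proof used only the diagonal disorder and the last term of (\ref{eq:rec}). Theorem 1 therefore holds for $H=D+\sqrt\tau W/N+A$ along any sequence of sizes, and in particular for power-law matrices of any size.

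\medskip
We turn to the cost of compressing the gas, for which all the scales in (\ref{eq:rec}) matter. We first record that the density of states is well defined pointwise.

\state{Lemma 2}{The mean density of states $\rho_N$ of $U_N$ converges uniformly to a continuous probability density $\rho$.}

{\it Proof.} Split off from $ND$ an independent Gaussian multiple of the identity, of variance $N/2$ and density $\phi$. What remains of $D$ has covariance at least $1/2$, which is enough for (\ref{eq:M3}). Switch on the last term of (\ref{eq:rec}) as a matrix Brownian motion during a time $\tau$. The levels then follow Dyson's equation \cite{Dyson}
\be
dx_i=\sqrt{2/\beta}\,dB_i+\sum_{j\ne i}\frac{ds}{x_i-x_j},
\label{eq:DBM}
\ee
and $\E\sum_i\phi(x_i)$ goes from $\rho_{N/2}(E)$ to $\rho_N(E)$. Its time derivative is bounded by $\E\sum_{i,j}|(\phi'(x_i)-\phi'(x_j))/(x_i-x_j)|$, with $\phi''(x_i)$ on the diagonal.

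Cut the line into cells of length $\sqrt N$, indexed by integers. For levels in cells $p$ and $p'$ the summand is at most $CN^{-3/2}(e^{-|p|}+e^{-|p'|})/(1+|p-p'|)$, and the mean number of such pairs is at most $CN$. The pairs with $|p-p'|>N$ contribute $O(1/N)$, because there are only $N$ levels. Hence $|\rho_N-\rho_{N/2}|\le CN^{-1/2}\ln N$, which is summable over dyadic $N$. Each $\rho_N$ is continuous, and no mass escapes because $N^{-1}\E\Tr U_N^2$ is bounded. \done

\state{Theorem 2}{{\rm (a)} Every level gas of (\ref{eq:class}) satisfies
\be
\Prob(n(w)\ge k)\le\exp(-ck^3/w^2)\qquad\text{for }Cw\le k\le w^2.
\label{eq:upper}
\ee
{\rm (b)} If $A_N=0$ and $\rho(E)>0$, then, with constants that may also depend on $E$,
\be
\Prob(n(w)\ge k)\ge\exp(-Ck^3/w^2)\qquad\text{for }w\le k\le cw^2.
\label{eq:lower}
\ee}

For (a) we follow the resolvent along random characteristics, as in Refs.~\cite{vSW2,HL}. Since $A_N$ may couple the blocks arbitrarily, each block needs its own spectral parameter, and we integrate over all of these parameters.

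{\it Proof of} (a). Put $\mu=k/(36w)\le w$ and $\theta=c_1w\mu^2$. We shall choose $c_1$ small and then require $\mu$ to be large. Let $M=2^J$ be the least power of two with $\tau\mu M\ge\theta$, so that $M\le2\theta/(\tau\mu)$. We prove (\ref{eq:upper}) for every $N>M$.

Subtract from $ND$ its averages over the $M$ blocks $b\in{\cal P}_J$. These are independent Gaussians of variance $NM$, independent of the rest of $X$. We build that rest as a process $X_s$ over a time $T=J+1$, in stages $j=J,J-1,\dots,0$ of unit duration. During stage $j$ it receives the increments $\sigma\,dW=\sigma\bigoplus_{B\in{\cal P}_j}dW_B$, where $\sigma^2=\tau4^j$. All other terms are contained in $X_0$. Sums over $B$ refer to the partition of the current stage.

Let $Z$ equal $\zeta_b+i\eta_b$ on the block $b$. Put $G=(X_s-Z)^{-1}$, $m_B=\Tr G_{BB}$ and $v_B=\im m_B$. A characteristic is a solution of $dZ/ds=-\sigma^2m_B$ on each $B$. Along it, It\^o's formula reduces to
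\be
dG=-\sigma\,G\,dW\,G+(2/\beta-1)\,\sigma^2\sum_BG\,(G_{BB})^{\sf T}G\,ds .
\label{eq:dG}
\ee
We kill a characteristic when some $\eta_b$ falls below $w$. We also kill it at the start of a stage if $\eta$ varies by more than $w$ within some $B$. This variation does not change during the stage. Run backwards, characteristics move upwards and exist for all times. Hence every $Z$ in the region ${\cal B}=\{w\le\eta_b\le2w\text{ for all }b\}$ is the endpoint of a unique characteristic, and that characteristic survives.

Let $\eta_B$ be the maximum of $\eta$ on $B$. Before killing, $\eta\ge\eta_B/2$ on $B$. From $G\eta G^*=\im G$ and $\|\eta^{1/2}G\eta^{1/2}\|\le1$ we obtain the Hilbert--Schmidt bounds
\be
\|G_{BB}\|_2^2\le2v_B/\eta_B,\qquad\|(G\eta G)_{BB}\|_2^2\le2v_B/\eta_B .
\label{eq:ward}
\ee
Put $Q=\sigma^2\sum_Bv_B/\eta_B$ and $S=\Tr\eta\im G$. By (\ref{eq:dG}) and (\ref{eq:ward}), $S$ has drift $-\sigma^2\sum_Bv_B^2+O(Q)$ and quadratic variation $O(Q)\,ds$.

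Define a deterministic height $\gamma_s$ by $\dot\gamma=-\tau2^j\mu$ and $\gamma_T=w$. Then $\gamma\ge c\mu2^j$ in stage $j$, and $\theta\le\gamma_0\le w\mu^2$. We measure the level density by
\[
y=S/\nu,\qquad\nu=\max\Big\{\gamma,\ \Big(2^{-j}\sum_B\eta_B^2\Big)^{1/2}\Big\}.
\]
Let $\tilde y=\nu^{-1}\sum_B\eta_Bv_B$, so that $y\le\tilde y\le2y$. The Cauchy--Schwarz inequality gives $\sigma^2\sum_Bv_B^2\ge\tau2^j\tilde y^2$, and differentiation gives $-\dot\nu\le\tau2^j\max(\mu,\tilde y)$. Consequently,
\be
\text{drift of }y\ \le\ \frac{\tau2^j}\nu\,(y\tilde y-\tilde y^2)+\frac{CQ}\nu\ \le\ \frac{CQ}\nu\qquad\text{whenever }y\ge\mu .
\label{eq:drift}
\ee

We absorb $Q$ by a weight. Let $\hat\eta\le\nu$ be the geometric mean of the $\eta_b$, and set
\[
\Omega_s=\chi(\zeta)\,\nu^{-2M}(\hat\eta/\nu)^{q_s},\qquad
\chi(\zeta)=\prod_b\frac{e^{-|\zeta_b|/\sqrt{NM}}}{2\sqrt{NM}},\qquad
q_s=C_1\Big(M+\frac{\theta^2}{\mu\gamma_s}\Big).
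\]
Let ${\cal J}_s$ be the real Jacobian of $Z_0\mapsto Z_s$. The divergence of the flow is $-2\sigma^2{\rm Re}\sum_B\Tr(G_{BB})^2$. Also $|m_B|^2\le N2^{-j}\|G_{BB}\|_2^2$. Using (\ref{eq:ward}), we find
\[
\frac{d\ln{\cal J}}{ds}\le4Q,\qquad
\frac{d\ln\chi}{ds}\le\sqrt{2\tau MQ}\le\tau2^j+M2^{-j}Q,\qquad
\frac{d\ln\hat\eta}{ds}\le-2^{-j}Q,\qquad
-\frac{d\ln\nu}{ds}\le\frac{\tau2^j(\mu+2y)}\gamma .
\]
The increase of $q_s$ with $s$ only lowers $\Omega_s$.

Put $a_s=(q_s+2M)\tau2^j/\gamma_s$. Changing variables from $s$ to $\gamma$ gives
\[
\int_0^Ta_s\,ds\le\frac C\mu\Big(M\ln\mu+\frac{\theta^2}{\mu w}\Big)\le C\theta\Big(\frac{\ln\mu}{\mu^2}+c_1\Big)\le\frac\theta{100},
\]
once $C_1$ is fixed, $c_1$ is small and $\mu$ is large. Finally let
\[
\theta_s=\theta-4\int_0^sa_{s'}\,ds'\ge0.96\,\theta,\qquad t=(y-\mu)_+,\qquad F_s=\cosh(\theta_st).
\]
As a function of $y$, $F$ has a locally Lipschitz derivative, so It\^o's formula applies. By (\ref{eq:drift}), the drift of $F\Omega{\cal J}$, divided by $F\Omega{\cal J}$, is at most
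\[
\big[C(1+\theta^2/\gamma^2)+(M-q_s)2^{-j}\big]Q+\tau2^j+a_s\big[3\mu+2t-4t\tanh(\theta_st)\big].
\]
Since $\gamma\ge c\mu2^j$ and $M\ge2^j$, the first bracket is negative for a suitable $C_1=C_1(\tau)$. The second is at most $3\mu+2/\theta_s\le4\mu$. At a change of stage $\nu$ can only jump upwards, which lowers $F\Omega$.

Hence $F\Omega{\cal J}\exp[-\int_0^s(\tau2^j+4\mu a)]$, set to zero after killing, is a nonnegative local supermartingale. We integrate over $Z_0$ and change variables to $Z_T$, which gives
\be
\int_{\cal B}\E[F_T\Omega_T](Z)\,dZ\le e^{2\tau M+0.04\,\theta\mu}\int_{\eta\ge w}\E[F_0\Omega_0](Z)\,dZ .
\label{eq:transport}
\ee

On the right, $F_0\le\exp(\theta S/\nu)$ with $\theta/\nu\le1$, and $\Omega_0\le\chi\prod_b\eta_b^{-2}$. The density $\chi$ is at most $C^M$ times its convolution with independent Gaussians of variance $NM$. These Gaussians restore the block averages that we subtracted, so (\ref{eq:M1}) applies. Since $N^{-1}\Tr\eta\le\nu$, the integral is at most $C^Me^{4\theta}w^{-M}$.

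On the left, $\nu\le2w$ and $\Omega_T\ge\chi\,(2w)^{-2M}2^{-q_T}$. Moreover $\chi$ is at least $C^{-M}$ times the same Gaussian density, under which $X_T-{\rm Re}\,Z$ has the law of $X$. If this matrix has $k$ levels in $[-w,w]$, then $X_T-Z$ has $k$ singular values of size at most $3w$. In that case $S\ge w^2\|G\|_2^2\ge k/9$, and so $y\ge2\mu$. The left side of (\ref{eq:transport}) is therefore at least
\[
C^{-M}w^{-M}2^{-q_T}e^{0.96\,\theta\mu}\,\Prob(n(w)\ge k).
\]
Here $q_T=C_1(M+c_1\theta\mu)$. For small $c_1$ and large $\mu$ we conclude that $\Prob(n(w)\ge k)\le e^{-\theta\mu/2}$, which is (\ref{eq:upper}). \done

For the lower bound we assemble a cluster from smaller clusters in independent blocks. Define the {\it inertia} of a set of levels to be $\sum(x_i-\bar x)^2$, where $\bar x$ is its center. A cluster spreads no faster than it would in the absence of the other levels.

\state{Lemma 3}{Let $K\ge2$ consecutive levels of a matrix $Y$ with simple spectrum have inertia at most $I_0$. The levels of $Y+\sqrt\tau W$ with the same indices have inertia at most $I$ with probability at least
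\[
p=\Prob\big(|v+\sqrt{2\tau/\beta}\,g|^2\le I\big),
\]
where $|v|^2=I_0$ and $g$ is a standard Gaussian vector of dimension $d=(K-1)(\beta K/2+1)\le K^2$.}

{\it Proof.} Under (\ref{eq:DBM}) the inertia $I_s$ has martingale part $2\sqrt{2I_s/\beta}\,dB$. The noise and the internal repulsion give it the drift $2d/\beta$. An outside level $x_j$ adds $2\sum_i(x_i-\bar x)/(x_i-x_j)$. This is at most zero, because $1/(x-x_j)$ decreases on the interval spanned by the cluster. By the comparison theorem \cite[Ch.~VI, Thm.~1.1]{IW}, $I_s$ stays below the solution started at $I_0$ with the same noise and constant drift $2d/\beta$. That solution is the squared norm of a $d$-dimensional Brownian motion of variance $2/\beta$ per unit time. \done

We use three values of $I$:
\begin{align}
I&=I_0+2\tau K^2+1:& \ln(1/p)&\le\ln I,\label{eq:p1}\\
I&=4\tau K^2:& \ln(1/p)&\le CI_0+1,\label{eq:p2}\\
I&=\epsilon K,\ \epsilon>0\text{ fixed}:& \ln(1/p)&\le CI_0+(\beta/4)K^2\ln K+O(K^2).\label{eq:p3}
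\end{align}
The first bound is Markov's inequality. For the other two, shifting a centered ball by $v$ lowers its Gaussian measure by at most a factor $e^{-\beta I_0/4\tau}$. We then use Markov's inequality for (\ref{eq:p2}) and the volume of the ball for (\ref{eq:p3}).

From here until Theorem 3 we take $A_N=0$ and $\rho(E)>0$. A {\it $(\kappa,u)$-cluster at $a$} is a set of $\kappa$ eigenvalues of $NU_N$ with $\sum(x_i-a)^2\le\kappa u^2$. Its cost is
\[
\ell(\kappa,u)=\sup\ \limsup_{N\to\infty}\big[-\ln\Prob(\text{there is a }(\kappa,u)\text{-cluster at }a_N)\big],
\]
where the supremum is over all sequences with $a_N/N\to E$. Lemma 2 and the second-moment bound in (\ref{eq:M3}) give $\ell(1,1)<\infty$.

\state{Lemma 4}{Suppose $\ell=\ell(\kappa,u)<\infty$. Let $2\le K\le2\kappa$, $I_0=8\kappa u^2$, $I>0$, $0<t\le1$, and $u'^2=I/K+t^2$. With $p$ as in Lemma 3,
\be
\ell(K,u')\le2\ell+\ln\frac1p+C\sqrt\ell+C\ln\frac{2+\kappa+u+u'+\ln(1/p)}t .
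\label{eq:double}
\ee}

{\it Proof.} Write $NU_N=Y+\sqrt\tau W$ as in (\ref{eq:rec}), and let $a=a_N$. Place a grid of spacing $\Delta=2\sqrt{I_0}+1$ within distance $\sqrt N$ of $a$. The two halves of $Y$ are independent. So at each grid point $a'$, with probability at least $e^{-2\ell}(1-o(1))$, the matrix $Y$ has $2\kappa$ levels with $\sum(y_i-a')^2\le I_0$. The $K$ levels nearest to $a'$ are then consecutive and have inertia at most $I_0$. Call a set with these two properties {\it good}. Different grid points give disjoint good sets.

Write $Y=Y^\circ+\zeta$ with $\zeta=\Tr D$, which is independent of $Y^\circ$. With $T=\sqrt{4\ell+4}$ we have $\Prob(|\zeta|>T\sqrt N)\le e^{-2\ell-2}$. Hence, for large $N$,
\[
\E\sum\Prob_\zeta\big(|\bar y+\zeta-a|\le2\sqrt N\big)\ge\sqrt N\,e^{-2\ell}/\Delta ,
\]
where the sum runs over the good sets of $Y^\circ$ whose center $\bar y$ is within $(T+2)\sqrt N$ of $a$.

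Now add $\sqrt\tau W$ to $Y^\circ$. We have $\|W\|\le3\sqrt N$ with probability tending to one. By Lemma 3 and Weyl's inequality, with probability at least $p/2$ a given good set ends with inertia at most $I$ and with a center $\bar x$ within $3\sqrt{\tau N}$ of $\bar y$. Comparing values of the Gaussian density of $\zeta$, we then have
\[
\Prob_\zeta(|\bar x+\zeta-a|\le t)\ge tN^{-1/2}e^{-CT}\,\Prob_\zeta\big(|\bar y+\zeta-a|\le2\sqrt N\big).
\]
So the mean number of $(K,u')$-clusters at $a$ formed by consecutive levels is at least $z=tp\,e^{-2\ell-CT}/\Delta$.

The number of these clusters is at most the number $n$ of levels within $\sqrt K u'$ of $a$. By (\ref{eq:M3}), $\E[n;\,n>n_0]\le z/2$ for $n_0=C(1+\sqrt Ku'+\ln(1/z))$. A cluster therefore exists with probability at least $z/(2n_0)$, which gives (\ref{eq:double}). \done

{\it Proof of Theorem} 2(b). We iterate Lemma 4 with $K=2\kappa$ and $t=1$, in two phases.

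In the first phase we use (\ref{eq:p2}), which keeps $u^2=4\tau\kappa+1$. Each step replaces $\ell$ by at most $3\ell+C\kappa^2$. Thus for all powers of two $\kappa$,
\be
\ell\big(\kappa,\sqrt{4\tau\kappa+1}\big)\le C\kappa^2 .
\label{eq:seed}
\ee

In the second phase we start from (\ref{eq:seed}) at some $\kappa_0$ and use (\ref{eq:p1}), for which $u'^2\le4u^2+CK$. After $j$ steps the cluster has $K=2^j\kappa_0$ levels and $u^2\le C_24^j\kappa_0$, with $C_2\ge1$. The costs obey $\ell_{j+1}\le2\ell_j+C\sqrt{\ell_j}+C(j+1+\ln\kappa_0)$. So $\max\{1,\ell_j/(2^j\kappa_0^2)\}$ grows by a factor of at most $1+C2^{-j/2}$ at step $j$, and
\[
\ell_j\le C2^j\kappa_0^2=CK^22^{-j}.
\]

Let $c=1/(8C_2)$ and $w\le k\le cw^2$. Take $2^j$ to be the largest power of two not exceeding $cw^2/k$. Then $2^j\le k$, and we can choose $\kappa_0$ so that $2k\le K<4k$. This gives $u^2\le w^2/2$, so at least half of a cluster at $NE$ lies within distance $w$ of $NE$. Its cost is at most $Ck^3/w^2$. \done

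The cubic law extends up to $k$ of order $w^2$. For a fixed window the leading cost no longer depends on the coupling. It should be compared with the probability $\exp[-(\beta/2)k^2\ln k+O(k^2)]$ found for ${\rm Sine}_\beta$ by Holcomb and Valk\'o \cite{HV}.

\state{Theorem 3}{Fix $w>0$ and let $k\to\infty$. Every level gas of (\ref{eq:class}) satisfies
\be
\ln\Prob(n(w)\ge k)\le-(\beta/4+o(1))\,k^2\ln k .
\label{eq:quarter}
\ee
If $A_N=0$ and $\rho(E)>0$, then equality holds in (\ref{eq:quarter}), and the gas has no interaction of finite order, not even the logarithm.}

{\it Proof.} We begin with the lower bound. Fix $0<\delta<1$, and put $K=\lceil k/(1-\delta)\rceil$, $u'^2=\delta w^2$ and $t=\min(1,u'/2)$. A $(K,u')$-cluster at $NE$ has at least $k$ levels within distance $w$ of $NE$. Apply Lemma 4 once, with (\ref{eq:p3}), to the cluster (\ref{eq:seed}) with $K/2\le\kappa\le K$. This gives $\ell(K,u')\le(\beta/4)K^2\ln K+O(K^2)$. Now let $\delta\to0$.

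For the upper bound we displace the crowded levels one at a time, in the spirit of Thoma's isotropic averaging for Coulomb gases \cite{Thoma}. We treat two cases together. Assume that (\ref{eq:convex}) holds with $1/\tau$ replaced by $\alpha$. It always holds with $\alpha=1/\tau$, and it holds with $\alpha=0$ if the gas has the logarithmic interaction.

Let $R\ge2w$ and $L\ge2R$. Put $P_R(h)=R/[\pi(h^2+R^2)]$ and $\Lambda(\varepsilon)=\int_0^LP_R(h)\ln|1-h^2/\varepsilon^2|\,dh$. The same integral over $(0,\infty)$ equals $\ln|1+iR/\varepsilon|$. For $|\varepsilon|\le2L$ and $h\ge L$ we have $\ln|1-h^2/\varepsilon^2|\le2\ln(2h/|\varepsilon|)$. For $|\varepsilon|\ge2L$ and $h\le L$ we have $\ln(1-h^2/\varepsilon^2)\ge-2h^2/\varepsilon^2$. Hence
\[
\Lambda(\varepsilon)\ge
\begin{cases}
(1-R/L)\ln_+(R/|\varepsilon|)-(R/L)\,[1+\ln(2L/R)],&|\varepsilon|\le2L,\\
-RL/\varepsilon^2,&|\varepsilon|\ge2L.
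\end{cases}
\]

Let $\tilde P$ be $P_R$ restricted to $[-L,L]$ and normalized. Let ${\cal G}$ be the event that $n(s)\le\mu s$ for all $s\ge2L$. Suppose that $|x|\le w$, that $\omega\cup x\in{\cal G}$, and that $\omega$ has at least $j-1$ levels in $[-w,w]$. We average (\ref{eq:convex}) over $h$ with density $\tilde P$, and use Jensen's inequality and the bounds on $\Lambda$. The result is
\be
r(x|\omega)\le(2w/R)^{\beta(1-R/L)(j-1)}\,e^{C{\cal E}}\int\tilde P(h)\,r(x+h|\omega)\,dh,\qquad{\cal E}=R\mu\ln(L/R)+\alpha RL .
\label{eq:move}
\ee
The displacement does not affect ${\cal G}$, since the level stays in $[-2L,2L]$.

Put $q=1_{[-w,w]}*\tilde P\le CwP_R$ and
\[
T_j=\E\,1_{\cal G}\sum_{x_1,\dots,x_k\ \rm distinct}\ \prod_{i\le j}1_{[-w,w]}(x_i)\prod_{i>j}q(x_i).
\]
Applied to $x=x_j$, Eq.~(\ref{eq:move}) shows that $T_j$ is at most $T_{j-1}$ times the prefactor in (\ref{eq:move}). Also $T_k\ge\Prob(n(w)\ge k,\,{\cal G})$, and $T_0\le(Cw)^k$ by (\ref{eq:M2}). Therefore
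\be
\ln\Prob(n(w)\ge k,\,{\cal G})\le-\frac\beta2\Big(1-\frac RL\Big)k(k-1)\ln\frac R{2w}+Ck{\cal E}+O(k).
\label{eq:crowd}
\ee
If ${\cal G}$ fails, then $n(s)\ge\mu s/2$ for some $s=2^iL$ with $i\ge1$.

For $\alpha=1/\tau$, take $R=k^{1/2-2\delta}$ and $L=\mu=k^{1/2+\delta}$, with $\delta$ small. Then ${\cal E}=o(k)$, and Theorem 2(a) gives $\Prob({\cal G}^c)\le\exp(-ck^{2+4\delta})$. Letting $\delta\to0$ in (\ref{eq:crowd}) proves (\ref{eq:quarter}).

For $\alpha=0$, take $R=k^{1-\delta}$, $L=k^3$ and $\mu=20$. Again ${\cal E}=o(k)$, and (\ref{eq:M3}) gives $\Prob({\cal G}^c)\le e^{-k^3}$. A level gas with the logarithmic interaction thus satisfies (\ref{eq:quarter}) with $\beta/2$ in place of $\beta/4$. For $A_N=0$ and $\rho(E)>0$ this contradicts the lower bound. Theorem 1 excludes every other interaction of finite order. \done

To summarize, the level gas of the critical ultrametric ensemble, at any coupling and any energy with $\rho(E)>0$, has no interaction of finite order in the sense of (\ref{eq:DLR}). Its resistance to compression is
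\[
-\ln\Prob(n(w)\ge k)\asymp k^3/w^2\quad(Cw\le k\le cw^2),\qquad
-\ln\Prob(n(w)\ge k)\sim\frac\beta4\,k^2\ln k\quad(w\text{ fixed}).
\]
An energy cubic in the density is also that of free fermions on a line. This agrees with the proposed relation \cite{KM} between critical statistics and the finite-temperature fermion model of Ref.~\cite{MNS}.

For the critical power-law ensemble we have excluded every such interaction except the bare logarithm, and we have proved both upper bounds. We have not proved the lower bounds there, since Lemma 4 uses the independence of the two halves of the sample. The logarithm therefore remains to be excluded in that model. All our statements concern each limit point of the level statistics, and do not address its uniqueness.

The obstruction comes from dense clusters of levels. It does not rule out a pair potential as an approximation for small density fluctuations, which is how JPB used it in the metal. It also relies on a Gaussian coupling between distant sites of the order of the level spacing. Theorem 1 applies to the three-dimensional Anderson model with Gaussian disorder once such a coupling is added, with arbitrarily small $\tau$. Whether its conclusion holds at $\tau=0$ is open.

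\end{document}
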